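# Phase Transitions in the Optimal Redundancy of Distributed Read-Write Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a primary-secondary store, a read visits one server and a write visits all of them. The existing analysis under read priority is approximate, and it sees the reads only through their total load $L$. We ask whether the speed of the reads matters once their load is given. We study the exact model with Poisson arrivals, exponential service, random routing of reads and preemptive priority, as $L\to\infty$ with the service rates and the write arrival rate fixed. Under read priority the answer depends on a threshold rate $\gamma$ determined by the writes. The latency-optimal number of servers has order $L^2$ if the read service rate is at least $\gamma/2$, and we find the constant, which doubles at $\gamma/2$. For slower reads it grows as a higher power of $L$, and we find the exponent. The number of servers that is best for the writes alone has its own transition at $\gamma$, from order $L\ln L$ to a power of $L$ greater than one. Under write priority the optimal number always has order $L^2$.

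## I. Introduction

A replicated database absorbs a growing read load by adding servers. Each new server takes a share of the reads, but it is also one more server for which every write must wait. Ramanathan, Gautam, Srinivasan and Parag [1] modelled this tradeoff by a primary queue followed by a fork-join queue, and asked how many secondary servers minimize the mean latency.

When reads have priority, they approximate the write delay by slowing every server in proportion to its read load. Many short lookups and a few long scans are then interchangeable. However, a write waits for its slowest server, and one long read is enough to make a server the slowest. We therefore ask: *at a given read load, does the optimal redundancy depend on how long the reads are?* We show that even its growth exponent does.

### A. Related Work

Without reads, the mean delay of an $n$-server fork-join queue with Poisson arrivals and exponential service has order $\ln n$ [2], [3]. Schol, Vlasiou and Zwart [4] found the leading constant of the largest waiting time and its Gaussian fluctuations. They also treated several fixed classes of servers, and our division into servers with and without reads is in that spirit. Such limit theorems do not locate the optimal $n$, which depends on changes in the mean delay that are bounded or even polynomially small in $L$.

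Fork-join queues with interfering local requests have been studied by approximation and simulation, as surveyed in [5]. The formulas of [1] build on the tandem approximation of [6]. For a single server, the low-priority delay tail is known to have several regimes [7]. We know of no earlier determination of the asymptotically optimal redundancy in the exact model of [1].

### B. Main contribution

Let $\lambda$ and $\mu$ be the write arrival and service rates, $\kappa$ the read service rate, and $L$ the read load. Let $\gamma>0$ solve $1-\gamma/\mu=e^{-\gamma/\lambda}$. Write $n^*$ for the number of secondaries that minimizes the mean latency over all requests, and $n^w$ for the number that minimizes the mean write latency. All results are for $L\to\infty$ with $\lambda<\mu$ and $\kappa$ fixed.

(i) Under read priority we prove the following (Theorems 8 and 11). The constant $c_0$ and the exponents $a_1>1$ and $a_2>2$ are given by formulas in $\lambda,\mu,\kappa$.

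| Read service rate | $n^w$ | $n^*$ |
|---|---|---|
| $\kappa>\gamma$ | $\sim c_0L\ln L$ | $\sim(\gamma/\lambda)L^2$ |
| $\kappa=\gamma$ | $L^{1+o(1)}$ | $\sim(\gamma/\lambda)L^2$ |
| $\gamma/2<\kappa<\gamma$ | $L^{a_1+o(1)}$ | $\sim(\gamma/\lambda)L^2$ |
| $\kappa=\gamma/2$ | $L^{a_1+o(1)}$ | $\sim2(\gamma/\lambda)L^2$ |
| $\kappa<\gamma/2$ | $L^{a_1+o(1)}$ | $L^{a_2+o(1)}$ |

(ii) Under read priority with $\kappa<\gamma$, the tradeoff disappears over a wide range. For each $\delta>0$, the mean write latency varies by only $o(1)$ between $L^{1+\delta}$ and $L^{\gamma/\kappa-\delta}$ servers (Remark 1).

(iii) Under write priority there is no transition: $n^*$ is asymptotic to an explicit multiple of $L^2$ for every $\kappa$ (Theorem 4).

## II. System model

### A. Arrivals, dispatch and scheduling

We use the model of [1], with one primary and $n$ secondaries. Writes arrive as a Poisson process of rate $\lambda$. Each is served at the primary, is then forked to all secondaries, and leaves when all have served it. Reads arrive as an independent Poisson process of rate $\kappa L$, and each goes to one of the $n+1$ servers uniformly at random.

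Service times are independent and exponential, with rate $\mu$ for writes and $\kappa$ for reads. One class has preemptive-resume priority, and service within a class is first come first served. Put
$$\rho=\lambda/\mu\in(0,1),\qquad \epsilon_n=L/(n+1),\qquad \ell=\ln L.$$
We call $n$ *stable* if $\epsilon_n<1-\rho$. For large $L$, this implies $n\ge L$.

### B. Performance Metric

Let $T(n)$ be the stationary mean write latency and $\bar M_n$ the mean number of requests in the system. By Little's law, $\bar M_n$ is proportional to the mean latency over all requests. Under read priority,
$$\bar M_n=L+\frac{L\epsilon_n}{1-\epsilon_n}+\lambda T(n).\tag{1}$$

**Problem 1.** Find the growth, as $L\to\infty$, of $n^*\in\arg\min\bar M_n$ and $n^w\in\arg\min T(n)$, with both minima taken over stable $n$.

The optimization in [1] assumes that one server could carry the whole load. We drop that assumption. Minimizers exist because $T(n)\ge(\ln n)/\mu$, and our results hold for every choice of them.

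Let $\psi(\theta)=\ln\frac{\mu}{\mu-\theta}$ for $\theta<\mu$. The ratio $\psi(\theta)/\theta$ increases strictly from $1/\mu$ to $\infty$ on $(0,\mu)$, and $\gamma$ is the point where it equals $1/\lambda$. We have $\gamma>\mu-\lambda$, so that
$$\eta:=1-\gamma/\mu<\rho,\qquad \sigma:=\psi'(\gamma)-1/\lambda>0.$$
The positive constants $c,C$ may change from line to line. They never depend on $L$ or $n$.

## III. Background

Here reads have priority and arrive at each server at rate $\epsilon\kappa$. We treat $\epsilon$ as a parameter separate from $n$. The case $\epsilon=0$ also describes the writes under write priority.

### A. Completion time of a tagged write

Drive the write service at the primary by a Poisson clock of rate $\mu$. A tick completes the oldest write if no read is present. Run alongside it a read-free primary with the same write arrivals and the same clock.

Tag a write in steady state, and give index $k$ to its $k$th predecessor. Place the time origin at the departure of the tagged write from the read-free primary. On average this is $T_0=1/(\mu-\lambda)$ after its arrival.

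Write $k$ leaves the read-free primary at time $-s_k$ and the actual primary at time $-s_k+\Delta_k$, where $s_0=0$ and $\Delta_k\ge0$. By Burke's theorem [8], the increments of $s=(s_k)$ are independent exponentials of rate $\lambda$. The standard mean delay formula for preemptive priority gives, for small $\epsilon$,
$$\mathbb E\Delta_k=\frac{1}{1-\rho-\epsilon}\Big(\frac1\mu+\frac{\epsilon}{\kappa(1-\epsilon)}\Big)-T_0=O(\epsilon).$$
A write with $\Delta_k>0$ must wait at least for the next tick. Hence also $\mathbb P(\Delta_k>0)\le\mu\,\mathbb E\Delta_k=O(\epsilon)$.

Fix a secondary. Let $G_k$ be the total service requirement of writes $0,\dots,k$ there. Let $B(t,x)$ be the time it spends on reads during $(t,x)$, with $B(t,x)=0$ if $x\le t$. The objects $G$, $B$ and $(s,\Delta)$ are independent. If write $k$ reaches the server at time $t_k$, the tagged write is unfinished at time $x$ exactly when
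$$G_k+B(t_k,x)>x-t_k\tag{2}$$
for some $k\ge0$. This event grows when reads are added or the $t_k$ increase.

The time $B(x-t,x)$ is at most the read work present at $x-t$ plus the read work arriving in the interval. So, for $0<\theta<\kappa(1-\epsilon)$,
$$\mathbb E e^{\theta B(x-t,x)}\le\Big(1+\frac{\epsilon\theta}{\kappa(1-\epsilon)-\theta}\Big)\exp\Big(\frac{\epsilon\kappa\theta t}{\kappa-\theta}\Big).\tag{3}$$

Fix $0<\theta<\min(\kappa,\mu-\lambda)$, so that $\psi(\theta)<\ln(1+\theta/\lambda)$. For $t_k=-s_k$ and $\epsilon$ at most a small constant $\epsilon_0$, the Chernoff bound and (3) give
$$\mathbb P\big(\text{(2) holds for index }k\big)\le Ce^{-c(x+k)},\qquad x\ge0.\tag{4}$$
The same bound applies to the primary, whose input is Poisson. Thus $\Delta_k$ has an exponential tail, uniformly in $\epsilon\le\epsilon_0$. Splitting on whether $\Delta_k$ exceeds a small multiple of $x+k$ then proves (4) for $t_k=-s_k+\Delta_k$ as well.

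It follows that $T(n)=O(\ln n)$ whenever $\epsilon_n\le\epsilon_0$. Since $T(n)\ge(\ln n)/\mu$, comparison with $n=\lceil L^2\rceil$ in (1) shows that, for some constant $A$ and all large $L$,
$$L^2/\ell^2\le n^*\le L^A,\qquad n^w\le L^A.\tag{5}$$
We take $A>\max(3,\gamma/\kappa)$.

### B. Truncation

Set $\bar x=C_1\ell$, $K=\lceil C_2\ell\rceil$ and $w=C_3\ell$. The constants $C_1,C_2,C_3$ are chosen in this order, each sufficiently large given $A$ and the preceding ones.

Let $F_\epsilon(x)$ be the conditional probability, given $s$, that (2) holds for some $k\le K$ with $t_k=-s_k$. Define $\tilde F_\epsilon(x)$ in the same way, given $(s,\Delta)$ and with $t_k=-s_k+\Delta_k$. Put
$$U(n,\epsilon)=\mathbb E\int_0^{\bar x}\big[1-(1-F_\epsilon(x))^n\big]\,dx,$$
and define $\tilde U$ from $\tilde F_\epsilon$. Then $U\le\tilde U$, and $U$ is nondecreasing in both arguments.

**Lemma 1.** *Under read priority, every stable $n$ satisfies $T(n)\ge T_0+U(n,\epsilon_n)$. If $n\le L^A$ and $\epsilon_n\le\epsilon_0$, then*
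$$T(n)=T_0+\tilde U(n,\epsilon_n)+O(L^{-A})=T_0+U(n,\epsilon_n)+O(\epsilon_n\ell^2).$$

*Proof.* Given $(s,\Delta)$, the secondaries are independent. So $T(n)-T_0$ is given by the formula for $\tilde U$ with $K=\bar x=\infty$. This proves the lower bound. By (4) and a union bound over servers, the terms with $k>K$ or $x>\bar x$ contribute $O(L^{-A})$. Finally, $\tilde F_\epsilon=F_\epsilon$ unless $\Delta_k>0$ for some $k\le K$, which has probability $O(\epsilon\ell)$. ∎

Call an event *negligible* if its probability is $O(e^{-c\ell^{1/3}})$. Such an event contributes $o(1)$ to the mean of any variable bounded by $\bar x$. By the Chernoff bound, the complement of
$$\mathcal G=\{|s_k-k/\lambda|\le\ell^{2/3}\text{ for all }k\le K\}$$
is negligible.

### C. Servers without reads

For fixed $\theta\in(0,\mu)$, $k\le K$ and $t=k\psi'(\theta)+O(\ell^{2/3})$, we have
$$\mathbb P(G_k>t)\ge\exp\big(k\psi(\theta)-\theta t-O(\ell^{2/3})\big).\tag{6}$$
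Indeed, after exponential tilting by $\theta$, Chebyshev's inequality puts $G_k$ within $\ell^{2/3}$ of $(k+1)\psi'(\theta)$ with probability tending to one. This proves (6) at $t=(k+1)\psi'(\theta)-\ell^{2/3}$. The other values of $t$ follow because $G_k$ has hazard rate at most $\mu$.

**Lemma 2.** *Let $\Phi=-\ln F_0$ and fix $\delta>0$. Uniformly on $\mathcal G$,*
$$\Phi(x)=\gamma x+O(\ell^{2/3})\quad(0\le x\le2\bar x),\qquad \Phi'(x)=\gamma+o(1)\quad(\delta\ell\le x\le\bar x).$$

*Proof.* To bound $F_0$ above, sum the Chernoff bounds at $\theta=\gamma$ over $k\le K$. To bound it below, use (6) with $\theta=\gamma$, $k=\lfloor x/\sigma\rfloor$ and $t=x+s_k$. This gives the first estimate.

Let $Q$ be the number of writes present just after time $0$ at a read-free server fed by writes $K,\dots,0$. By memorylessness,
$$e^{\mu x}F_0(x)=\sum_{j\ge0}\mathbb P(Q>j\mid s)\frac{(\mu x)^j}{j!}.$$
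The coefficients are nonnegative, so $u\mapsto\mu e^u-\Phi(\ell e^u)/\ell$ is convex. By the first estimate, it converges uniformly to $(\mu-\gamma)e^u$ on $e^u\le2C_1$. Convexity implies that its derivative converges uniformly on $\delta\le e^u\le C_1$, which is the second estimate. ∎

Let $\xi_n$ be the maximum of the first $n$ terms of an independent sequence of standard exponentials, and put $Z_n=\Phi^{-1}(\xi_n)$. Given $s$, this has the law of the last completion time among $n$ read-free servers. In particular, $U(n,0)=\mathbb E[Z_n\wedge\bar x]$.

For $L\le n,m\le L^A$, Lemma 2 shows that outside a negligible event
$$Z_n=\gamma^{-1}\ln n+O(\ell^{2/3}),\qquad Z_n-Z_m=(\gamma^{-1}+o(1))(\xi_n-\xi_m).\tag{7}$$
Since $\mathbb E\xi_n=\sum_{j\le n}1/j$, we obtain, uniformly in this range,
$$U(n,0)-U(m,0)=(\gamma^{-1}+o(1))\ln(n/m)+o(1).\tag{8}$$

The next result is needed only when $\kappa=\gamma/2$.

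**Proposition 3** (Schol, Vlasiou and Zwart [4], exponential case). *Let $W_n$ be the largest stationary waiting time in the read-free $n$-server fork-join queue. Then $(W_n-\gamma^{-1}\ln n)/\sqrt{\ln n}$ converges in law to a centred normal variable with positive variance.*

The largest waiting time of the next write is the positive part of the largest sojourn time minus one interarrival time. By (4), truncation at $K$ changes the largest sojourn time with probability $o(1)$. So the same limit holds for $Z_n$ when $L\le n\le L^A$.

## IV. Write priority system

**Theorem 4.** *Under write priority, for every $\kappa>0$,*
$$n^*\sim\frac{\gamma d}{\lambda}L^2,\qquad\text{where }d=\frac{1}{(1-\rho)^2}\Big(1+\frac{\kappa\rho}{\mu-\lambda}\Big).$$

*Proof.* The mean number of reads is exactly $dL(1-\rho)^2/(1-\rho-\epsilon_n)$ [1, Section IV]. Comparison with $n=\lceil L^2\rceil$ again gives the bounds (5) on $n^*$, after enlarging $A$ if necessary. Writes do not see reads, so (4) gives $T(n)=T_0+U(n,0)+o(1)$ in this range.

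Put $n=yL^2$. By (8), up to a term independent of $n$, $\bar M_n$ equals
$$d/y+(\lambda/\gamma+o(1))\ln y+o(1),$$
uniformly in the range. Hence the minimizing $y$ tends to $\gamma d/\lambda$. ∎

## V. Read priority system

### A. Two kinds of slow server

When $\epsilon$ is small, most servers receive no read during $[-w,w]$, and nearly all the others receive one. The tagged write waits for the slower of these two groups.

Define $p_j(x)$ like $F_\epsilon(x)$, but for a server that receives exactly $j$ reads, at independent uniform times in $[-w,w]$. Thus $p_0=F_0$, and $p_j$ is nondecreasing in $j$.

Put $N=2w\kappa L$. Let $Y\ge0$ be conditionally independent of $(Z_n)$ given $s$, with
$$\mathbb P(Y\le x\mid s)=e^{-Np_1(x)}.$$
This is the last completion time among a Poisson number, with mean $N$, of one-read servers. Its law does not depend on $n$. Define
$$V(n)=\mathbb E[(Z_n\vee Y)\wedge\bar x],\qquad V(0)=\mathbb E[Y\wedge\bar x].$$

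Let $R$ be an independent exponential of rate $\kappa$, and put
$$\pi(x)=\max_{k\le K}\mathbb P(G_k+R>x+s_k\mid s).$$
The event $\mathcal W=\{s_K\le w/2\}$ contains $\mathcal G$ and fails with probability $O(L^{-A})$. On $\mathcal W$, for $0\le x\le\bar x\le w/2$ and $j\ge1$,
$$p_1(x)\ge\frac{e^{-\kappa}}{2w}\pi(x),\qquad p_j(x)\le(K+1)(1+\kappa w)^{j-1}\pi(x).\tag{9}$$
For the first bound, let the read arrive in $[-s_k-1,-s_k]$ and last beyond $-s_k$. Its remaining size is then distributed as $R$. For the second, bound $B$ by the total size of the $j$ reads. This exceeds $t\in[0,w]$ with probability at most $(1+\kappa w)^{j-1}e^{-\kappa t}$.

Let $z=2w\kappa\epsilon$. Deleting the reads that arrive outside $[-w,w]$ gives, for all $s$ and $\epsilon<1$,
$$F_\epsilon\ge e^{-z}\sum_{j\ge0}\frac{z^j}{j!}p_j.\tag{10}$$

**Lemma 5.** *If $n\le L^A$ and $\epsilon_n\le\ell^{-5}$, then $T(n)=T_0+V(n)+O(\epsilon_n\ell^5)$.*

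*Proof.* Put $\epsilon=\epsilon_n$, and work on $\mathcal W$ with $x\le\bar x$. The deleted reads matter only if the server is busy with reads throughout $[-w,-w/2]$. By (3), the two sides of (10) therefore differ by $O(L^{-2A})$.

By (9), the terms with $j\ge2$ sum to $zp_1\,O(\epsilon\ell^4)$. Since $(n+1)z=N$,
$$nF_\epsilon=(np_0+Np_1)\big(1+O(\epsilon\ell^4)\big)+O(L^{-A}).$$
We have $|(1-p)^n-e^{-np}|\le1/n$ for $p\in[0,1]$. We also have $|e^{-t(1+\delta)}-e^{-t}|\le|\delta|$ for $t\ge0$ and $|\delta|\le1/2$. Therefore
$$(1-F_\epsilon)^n=(1-p_0)^ne^{-Np_1}+O(\epsilon\ell^4).$$
Integrate over $x$ and apply Lemma 1. ∎

Next we locate $Y$. Put $\vartheta=\min(\kappa,\gamma)$. From (9), and from $\mathbb P(R>t)\le e^{-\vartheta t}$ for all real $t$, we get
$$Np_1(x)\ge cL\pi(x)\ge cLe^{-\kappa x}\quad\text{on }\mathcal W,\ 0\le x\le\bar x,\tag{11}$$
$$p_1(x)\le e^{-\vartheta x}\sum_{k\le K}e^{(k+1)\psi(\vartheta)-\vartheta s_k}\quad\text{for all }s.\tag{12}$$
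On $\mathcal G$ the sum in (12) is $e^{O(\ell^{2/3})}$. If $\kappa<\gamma$, then $\psi(\kappa)<\kappa/\lambda$, so the infinite series converges almost surely. Consequently,
$$Y\le\ell/\gamma+o_{\mathbb P}(\ell)\ \text{ if }\kappa\ge\gamma,\qquad Y=\ell/\kappa+O_{\mathbb P}(\ln\ell)\ \text{ if }\kappa<\gamma.\tag{13}$$

**Theorem 6.** *Under read priority, if $n=L^{a+o(1)}$ with $a>1$, then*
$$T(n)\sim\max\{a/\gamma,\ 1/\kappa\}\ln L.$$

*Proof.* Take $A>a$. By (7) and (13), $(Z_n\vee Y)/\ell$ tends to this maximum in probability. Apply bounded convergence and Lemma 5. ∎

### B. Cost of extra servers when reads are slow

In this subsection $\kappa<\gamma$. Well below $L^{\gamma/\kappa}$ servers, the last server to finish is almost always one that received a read. Additional servers cost something only in the rare cases when a read-free server finishes later. This cost is
$$D(n):=V(n)-V(0)=\mathbb E\int_0^{\bar x}e^{-Np_1(x)}\big[1-(1-p_0(x))^n\big]\,dx,$$
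which is nondecreasing in $n$.

A burst of earlier writes helps the read-free servers to finish last. If it is too dense, however, it also delays the one-read servers. The following definitions encode that constraint. Put
$$v_0=\psi(\kappa)/\kappa<1/\lambda,\qquad u_0=1/v_0-\lambda,\qquad J(v)=\lambda v-1-\ln(\lambda v),$$
$$\chi(u)=\min_{v\ge v_0}\{uv+J(v)\}=\begin{cases}\ln(1+u/\lambda),&0\le u\le u_0,\\ uv_0+J(v_0),&u>u_0.\end{cases}$$
The ratio $\chi(u)/u$ decreases from $1/\lambda$ to $v_0$. So for $\beta\in(0,1]$ the equation
$$\beta\psi(\theta)=\chi(\beta\theta)$$
has a unique positive root $\theta_\beta$, which lies in $(\kappa,\gamma)$. With $\theta_0=\gamma$, the map $\beta\mapsto\theta_\beta$ is continuous on $[0,1]$. For $b\in\{1,2\}$, define
$$I(a)=\max_{0\le\beta\le1}\beta\Big(\frac{\theta_\beta}{\kappa}-a\Big),\qquad a_b=\max_{0\le\beta\le1}\frac{b+\beta\theta_\beta/\kappa}{1+\beta}.\tag{14}$$
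Small values of $\beta$ show that $I(a)>0$ for $a<\gamma/\kappa$. The maximizing $\beta$ is then positive, so $I$ is strictly decreasing there. If $\kappa<\gamma/b$, the definitions give
$$b<a_b<\gamma/\kappa,\qquad I(a_b)=a_b-b.\tag{15}$$

**Lemma 7.** *If $\kappa<\gamma$ and $n=L^{a+o(1)}$ with $1<a<\gamma/\kappa$, then $D(n)=L^{-I(a)+o(1)}$.*

*Proof.* **Upper bound.** The complement of $\mathcal W$ contributes $O(\ell L^{-A})$, and $A>I(a)$. By (11), the part of $\mathcal W$ where $\pi(x)>\ell^2/L$ contributes at most $\bar xe^{-c\ell^2}$. Fix $x$ and consider the remaining event $\mathcal A=\{\pi(x)\le\ell^2/L\}$.

For $t\ge(k+1)\psi'(\kappa)$, tilting by $\kappa$ gives
$$\mathbb P(G_k+R>t)\ge\mathbb E\big[e^{-\kappa(t-G_k)};\,G_k\le t\big]\ge c\,e^{k\psi(\kappa)-\kappa t}.$$
Here we used that the tilted $G_k$ is below its mean with probability bounded away from zero. Put $\ell'=\ell-3\ln\ell$. On $\mathcal A$ it follows that
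$$x\ge\ell'/\kappa,\qquad \max\{x+s_k,\ (k+1)\psi'(\kappa)\}\ge\ell'/\kappa+kv_0\quad(k\le K).\tag{16}$$

Fix $\beta\in(0,1]$ and $\theta=\theta_\beta$. As in Gallager's random coding bound [9], we use $\min(1,t)\le t^\beta$. It gives $1-(1-p_0)^n\le\sum_{k\le K}f_k$, where
$$f_k=\min\{1,\ n\mathbb P(G_k>x+s_k\mid s)\}\le Cn^\beta e^{k\beta\psi(\theta)-\beta\theta(x+s_k)}.$$
We claim that $\mathbb E[f_k;\mathcal A]\le Cn^\beta e^{-\beta\theta\ell'/\kappa}$. By (16), three cases cover $\mathcal A$.

(a) Suppose $s_k\ge kv_0$. For $u\ge0$,
$$\mathbb E[e^{-us_k};\,s_k\ge kv_0]\le e^{-k\chi(u)}.$$
This is immediate for $u\le u_0$. For $u>u_0$, use $e^{-us_k}\le e^{-u_0s_k-(u-u_0)kv_0}$. Taking $u=\beta\theta$ and using $x\ge\ell'/\kappa$ gives the claim.

(b) Suppose $s_k<kv_0$ and $x+s_k\ge\ell'/\kappa+kv_0$. The claim follows from $\mathbb P(s_k<kv_0)\le e^{-kJ(v_0)}$ and $\beta\psi(\theta)=\chi(\beta\theta)\le\beta\theta v_0+J(v_0)$.

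(c) Suppose $s_k<kv_0$ and $(k+1)\psi'(\kappa)\ge\ell'/\kappa+kv_0$. The last inequality in (b) and the convexity of $\psi$ give
$$kJ(v_0)\ge k\beta\big(\psi(\theta)-\theta v_0\big)\ge k\beta(\theta-\kappa)\big(\psi'(\kappa)-v_0\big)\ge\beta(\theta-\kappa)\ell'/\kappa-C.$$
The claim follows from $f_k\le1$, the probability bound in (b), and $n\ge e^{\ell'}$.

Summing over $k$, integrating over $x$ and optimizing $\beta$ proves the upper bound.

**Lower bound.** For $\beta\in[0,1]$, let $\theta=\theta_\beta$ and let $v=\max\{v_0,1/(\lambda+\beta\theta)\}$ be the minimizer defining $\chi(\beta\theta)$. Then $v\le\psi(\theta)/\theta<\psi'(\theta)$. Put
$$r=\frac{1}{\kappa(\psi'(\theta)-v)},\qquad \alpha=r\big(\theta\psi'(\theta)-\psi(\theta)\big).$$
Both are continuous in $\beta$, and we may assume $C_2>\max_\beta r$. The identity $\beta\psi(\theta)=\beta\theta v+J(v)$ gives $\beta\alpha+rJ(v)=\beta\theta/\kappa$.

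At $\beta=0$ we have $\alpha=\gamma/\kappa>a$. So either some $\beta$ has $\alpha=a$, or $\beta=1$ has $\alpha>a$. Fix that $\beta$. In both cases,
$$rJ(v)+\alpha-a=\beta(\theta/\kappa-a)\le I(a).\tag{17}$$

Let $k=\lceil r\ell\rceil$, and let $\mathcal E$ be the event that
$$|s_j-vj|\le\ell^{2/3}\ \ (j\le k),\qquad s_j-s_k\ge v_0(j-k)-\ell^{2/3}\ \ (k<j\le K).$$
If the first $k$ increments of $s$ are changed to exponentials of mean $v$, then $\mathcal E$ has probability tending to one. Evaluating the likelihood ratio on $\mathcal E$ gives $\mathbb P(\mathcal E)=L^{-rJ(v)+o(1)}$.

On $\mathcal E$ we have $s_j\ge v_0j-2\ell^{2/3}$ for all $j\le K$. Take $x$ in the unit interval starting at $\ell/\kappa+3\ell^{2/3}$. Then $Np_1(x)\le1$ by (12). Also $x+s_k=k\psi'(\theta)+O(\ell^{2/3})$, so $p_0(x)\ge L^{-\alpha-o(1)}$ by (6). Hence $D(n)\ge L^{-rJ(v)-(\alpha-a)-o(1)}$, and (17) completes the proof. ∎

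*Remark 1.* Let $\kappa<\gamma$ and $\delta>0$. By Lemmas 5 and 7 and the monotonicity of $D$, we have $T(n)=T_0+V(0)+o(1)$ uniformly for $L^{1+\delta}\le n\le L^{\gamma/\kappa-\delta}$.

### C. Optimal number of servers

**Theorem 8.** *Under read priority, as $L\to\infty$,*
$$n^*=\begin{cases}(1+o(1))\,(\gamma/\lambda)L^2,&\kappa>\gamma/2,\\ (2+o(1))\,(\gamma/\lambda)L^2,&\kappa=\gamma/2,\\ L^{a_2+o(1)},&\kappa<\gamma/2,\end{cases}$$
*where $a_2>2$ is defined in (14).*

*Proof.* By (5), it suffices to consider $L^2/\ell^2\le n\le L^A$.

**Case $\kappa<\gamma/2$.** The error in Lemma 5 is $o(L^2/n)$. So (1) gives
$$\bar M_n-L-\lambda\big(T_0+V(0)\big)=(1+o(1))L^2/n+\lambda D(n).$$
At $n=\lceil L^{a_2}\rceil$, the right side is $L^{2-a_2+o(1)}$ by Lemma 7 and (15). Fix a small $\delta>0$. For $n\le L^{a_2-\delta}$, the first term alone is larger. For $n\ge L^{a_2+\delta}$, the second term is at least $L^{-I(a_2+\delta)-o(1)}$, which is larger because $I$ is strictly decreasing.

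**Case $\kappa\ge\gamma/2$.** Put $m=\lceil L^2\rceil$ and $y=n/m$. By (1) and Lemma 5,
$$\bar M_n-\bar M_m=1/y-1+\lambda\big(V(n)-V(m)\big)+o(1).\tag{18}$$
Let $q=1$ if $\kappa>\gamma/2$, and $q=1/2$ if $\kappa=\gamma/2$. We claim that, uniformly for $y$ in compact subsets of $(0,\infty)$,
$$V(n)-V(m)=(q/\gamma)\ln y+o(1).\tag{19}$$

By Lemma 2, both $Z_n$ and $Z_m$ equal $\zeta+O_{\mathbb P}(1)$, where $\zeta=\Phi^{-1}(\ln m)$ depends only on $s$.

If $\kappa>\gamma/2$, then both exceed $Y$ with probability tending to one, by (7) and (13). In this case let $\mathcal H$ be the sure event.

If $\kappa=\gamma/2$, let $\mathcal H=\{\zeta>2\ell/\gamma\}$. By Proposition 3, $(\zeta-2\ell/\gamma)/\sqrt\ell$ has a centred nondegenerate normal limit. In contrast, $Y-2\ell/\gamma=O_{\mathbb P}(\ln\ell)$ by (13).

In both cases $\mathbb P(\mathcal H)\to q$, and with probability tending to one,
$$(Z_n\vee Y)\wedge\bar x-(Z_m\vee Y)\wedge\bar x=(\gamma^{-1}+o(1))(\xi_n-\xi_m)\mathbf 1_{\mathcal H}.$$
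Outside a negligible event, (7) bounds the modulus of the left side by $C|\xi_n-\xi_m|$, which has bounded second moment. We may therefore take expectations. Since $\mathcal H$ is independent of $(\xi_n)$, this gives (19).

For $y\le1$, (8) gives
$$V(m)-V(n)\le U(m,0)-U(n,0)\le(2/\gamma)\ln(1/y)+o(1).$$
So (18) is positive when $y$ is below a small constant. By (19) and the monotonicity of $V$, it is also positive when $y$ is above a large constant. The minimizing $y$ therefore stays in a compact set. It converges to the unique minimizer of $1/y+(q\lambda/\gamma)\ln y$, which is $\gamma/(q\lambda)$. ∎

*Remark 2.* For small $\epsilon_n$, the approximation in [1] gives
$$\frac{\lambda}{\mu-\lambda}\Big(1+\sum_{j\le n}\frac1j\Big)+O(\epsilon_n\ln n)$$
for the mean number of writes. Extended to large $L$, it predicts $n^*\sim(\mu-\lambda)L^2/\lambda$ for every $\kappa$. For $\kappa>\gamma/2$, this is too small by the factor $\gamma/(\mu-\lambda)$. For $\kappa<\gamma/2$, it has the wrong exponent.

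The true exponent can be arbitrarily large. Indeed, $\chi(u)\ge\ln(1+u/\lambda)$ implies $\theta_1\ge\mu-\lambda$, so $a_2\ge1+(\mu-\lambda)/(2\kappa)$.

### D. Optimal number of servers for writes

Under read priority, adding servers can help the writes too, because it spreads the reads more thinly. We quantify this first for slow reads, where the gain comes from avoiding consecutive reads at one server.

**Lemma 9.** *If $\kappa<\gamma$ and $L$ is large, then $T(n)\ge T_0+V(0)+c\,\epsilon_n$ for every stable $n\le L^A$.*

*Proof.* Put $\epsilon=\epsilon_n$ and $z'=\min(z,1)\ge\epsilon$. Let $h=\delta\ell$, where $0<8\gamma\delta<(\gamma-\kappa)/\kappa$. Work first on $\mathcal G$, with $\ell/(2\kappa)\le x\le\bar x$.

A read that is shorter than $4h$, or arrives after $x$, contributes at most $4h$ to $B$. Such reads account for at most $F_0(x-4h)$ of $p_1(x)$. By Lemma 2, (11) and the choice of $\delta$, this is at most $p_1(x)/2$.

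For $j\in\{2,3\}$, consider $j$ reads such that reads $2,\dots,j$ arrive within time $h$ after read $1$, and reads $1,\dots,j-1$ have sizes in $[h,2h]$. They occupy the server exactly as one read would, with the first arrival time $t$ and the total size $u$. On $\{-w\le t\le x,\ u\ge4h\}$, the resulting density of $(t,u)$ is $(\kappa h^2/(2w))^{j-1}$ times that for a single read. Therefore
$$p_2\ge c\ell\,p_1,\qquad p_3\ge c\ell^2p_1.$$

Now apply (10), noting that $1/n\le z$. If $z\le1$, then $nF_\epsilon\ge e^{-2z}(1+c\ell z)Np_1$. If $z>1$, then $nF_\epsilon\ge cLp_3$. In both cases, for large $L$,
$$nF_\epsilon\ge(1+z')Np_1.\tag{20}$$

By Lemma 1,
$$T(n)-T_0-V(0)\ge\mathbb E\int_0^{\bar x}\big(e^{-Np_1}-e^{-nF_\epsilon}\big)\,dx.$$
The integrand is always at least $-Cz'$. This is trivial for $z>1$, and for $z\le1$ it follows from $nF_\epsilon\ge e^{-2z}Np_1$. So the complement of $\mathcal G$ contributes at least $-o(z')$. On $\mathcal G$ with $x\le\ell/(2\kappa)$, (10) and (11) give $nF_\epsilon\ge c\sqrt L/\ell$. This part also contributes at least $-o(z')$.

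On the rest, the integrand is nonnegative by (20). The tagged write completes at rate at most $\mu$, so $e^{-\mu u}p_1(x)\le p_1(x+u)\le p_1(x)$ for $u\ge0$. By (11), (12) and continuity, $Np_1(x_1)=1$ for some $x_1\in[\ell/(2\kappa),\bar x-1]$. On $[x_1,x_1+1]$ we have $e^{-\mu}\le Np_1\le1$, so (20) makes the integrand at least $cz'$ there. ∎

For fast reads, the delay comes instead from the reads that accumulate during the long busy period of the slowest server.

**Lemma 10.** *Let $\kappa>\gamma$ and put*
$$c_0=\frac{\kappa}{\kappa-\gamma}\cdot\frac{\rho}{\rho-\eta}.$$
*Uniformly for $L\le n\le L\ell^2$ and $y=\epsilon\ell\le\sqrt\ell$, both $U(n,\epsilon)$ and $\tilde U(n,\epsilon)$ equal*
$$U(n,0)+c_0y/\gamma+o(1+y).$$

*Proof.* Work on $\mathcal G\cap\{\max_{k\le K}\Delta_k\le\ell^{2/3}\}$, whose complement is negligible.

**Localization.** Let $k_*=\ell/(\gamma\sigma)$ and $\mathcal K=\{k:|k-k_*|\le\ell^{9/10}\}$. Suppose $|x-\ell/\gamma|\le2\ell^{3/4}$. Apply the Chernoff bound and (3) with $\theta=\gamma+\delta$, where $\delta=\pm\ell^{-1/8}$. For either choice of $t_k$, the conditional probability of (2) at index $k\le K$ is at most
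$$\exp\big(-\ell+\delta\sigma(k-k_*)+O(\ell^{3/4})\big).$$
Choose the sign of $\delta$ opposite to that of $k-k_*$. We have $9/10-1/8>3/4$, and $F_0(x)=e^{-\ell+O(\ell^{3/4})}$ by Lemma 2. So the indices outside $\mathcal K$ contribute $o(F_0(x))$ to each of $F_0$, $F_\epsilon$ and $\tilde F_\epsilon$.

From now on let $|x-\ell/\gamma|\le\ell^{3/4}$. For $k\in\mathcal K$, the quantity $x+s_k$ lies between deterministic numbers $\tau_-\le\tau_+$ with
$$\tau_\pm\sim\frac\ell\gamma+\frac{k_*}{\lambda}=\frac{\ell}{\gamma}\cdot\frac{\rho}{\rho-\eta}.$$
Put $\Delta_*=\max_{k\in\mathcal K}\Delta_k$. Then $\mathbb E\Delta_*=O(\epsilon\ell^{9/10})=o(y)$.

**Upper bound.** Lemma 2 gives $F_0(x-u)\le F_0(x)e^{(\gamma+o(1))u}$ for all $u\ge0$. Here we use its second estimate for $u\le x/2$ and its first otherwise, with $F_0=1$ on the negative axis.

For $k\in\mathcal K$, event (2) implies $G_k-s_k>x-\Delta_*-B(x-\tau_+,x)$. Averaging over the reads with (3) gives
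$$\tilde F_\epsilon(x)\le F_0(x)\exp\big(c_0y+2\gamma\Delta_*+o(1+y)\big).\tag{21}$$

**Lower bound.** Fix $h>0$ and $\theta\in(0,\gamma)$. Place $\lfloor\tau_-/h\rfloor$ disjoint blocks of length $h$ in $(x-\tau_-,x)$. If exactly one read arrives in a block, record the smaller of its size and the time left in the block. Otherwise record zero.

The records are independent and bounded by $h$. Their sum $\Sigma$ is at most $B(x-\tau_-,x)$, and
$$\ln\mathbb Ee^{\theta\Sigma}=(1+o(1))\frac{\epsilon\kappa\tau_-}{h}\int_0^h\big(\mathbb Ee^{\theta(R\wedge u)}-1\big)\,du.$$
Replacing $\Sigma$ by $\Sigma'=\Sigma\wedge\ell^{2/3}$ lowers $\mathbb Ee^{\theta\Sigma}$ by at most
$$e^{-\ell^{2/3}}\mathbb Ee^{(\theta+1)\Sigma}=e^{-\ell^{2/3}+O(y)}=o(1).$$
Localization at $x-\Sigma'$ and Lemma 2 give $F_\epsilon(x)\ge(1-o(1))F_0(x)\,\mathbb Ee^{\theta\Sigma'}$. The average over $[0,h]$ above tends to $\theta/(\kappa-\theta)$ as $h\to\infty$. Letting $h\to\infty$ and $\theta\uparrow\gamma$ after $L\to\infty$, we obtain
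$$F_\epsilon(x)\ge F_0(x)\exp\big(c_0y-o(1+y)\big).\tag{22}$$

**Means.** Realize the two maxima defining $U$ and $\tilde U$ by inverting $-\ln F_\epsilon$ and $-\ln\tilde F_\epsilon$ at $\xi_n$. Outside a negligible event, $Z_n=\ell/\gamma+O(\ell^{2/3})$. By (21), (22), $F_\epsilon\le\tilde F_\epsilon$ and $\Phi'=\gamma+o(1)$, both maxima then lie between
$$Z_n+c_0y/\gamma-o(1+y)\quad\text{and}\quad Z_n+c_0y/\gamma+3\Delta_*+o(1+y).$$
These points are inside the range of $x$ considered. Taking expectations completes the proof. ∎

**Theorem 11.** *Under read priority, as $L\to\infty$,*
$$n^w=\begin{cases}(1+o(1))\,c_0L\ln L,&\kappa>\gamma,\\ L^{1+o(1)},&\kappa=\gamma,\\ L^{a_1+o(1)},&\kappa<\gamma,\end{cases}$$
*where $c_0$ is defined in Lemma 10 and $a_1>1$ in (14).*

*Proof.* **Case $\kappa>\gamma$.** Put $y=\epsilon_n\ell$. For $n\le L\ell^2$ and $y\le\sqrt\ell$, Lemmas 1 and 10 and (8) give
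$$\gamma\big(T(n)-T_0-U(\lceil L\ell\rceil,0)\big)=c_0y-\ln y+o(1+y+|\ln y|).$$
For $n>L\ell^2$, the left side is at least $(1-o(1))\ln\ell$, by Lemma 1, monotonicity and (8). For $y>\sqrt\ell$, we have $U(n,\epsilon_n)\ge U(\lceil L\rceil,\ell^{-1/2})$, so the left side is at least $(c_0-o(1))\sqrt\ell$. Hence the minimizing $y$ tends to $1/c_0$.

**Case $\kappa=\gamma$.** Fix a small $\delta>0$. Theorem 6 gives $T(\lceil L^{1+\delta}\rceil)\sim(1+\delta)\ell/\gamma$. Every $n\ge L^{1+2\delta}$ has $T(n)\ge U(n,0)\ge(1+2\delta-o(1))\ell/\gamma$. So $L\le n^w\le L^{1+2\delta}$ for large $L$.

**Case $\kappa<\gamma$.** Consider $T(n)-T_0-V(0)$ for $n\le L^A$. At $n=\lceil L^{a_1}\rceil$ it is at most $L^{1-a_1+o(1)}$, by Lemmas 5 and 7 and (15). Fix a small $\delta>0$. For $n\le L^{a_1-\delta}$ it is larger by Lemma 9. For $n\ge L^{a_1+\delta}$ it is at least
$$L^{-I(a_1+\delta)-o(1)}-O(\ell^5L^{1-a_1-\delta}),$$
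which is also larger. ∎

**Design principle:** Under read priority, no configuration below $n^w$ is better than $n^w$ for either class, so the tradeoff begins there. When reads are slow, the minima are very shallow, and Remark 1 shows that over a wide range additional servers cost the writes almost nothing.

## VI. Numerical Examples

We evaluate the asymptotic formulas for $\mu=1$ and $\lambda=1/2$, where $\gamma\approx0.797$. For $\kappa=10$, they give $n^w\approx1.83\,L\ln L$ and $n^*\approx1.59\,L^2$. For $\kappa=0.1$, they give the exponents $a_1\approx3.01$ and $a_2\approx3.52$. The approximation in Remark 2 predicts $n^*\sim L^2$ in both cases.

## VII. Conclusion and Future Directions

Under preemptive read priority, the read load does not determine even the order of the optimal redundancy. What matters is whether the slowest server is delayed by a backlog of writes or by one long read. The thresholds $\gamma$ and $\gamma/2$ are the read service rates at which these two causes exchange roles with about $L$ and $L^2$ servers, respectively.

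Our results are asymptotic, and we have not determined how large $L$ must be for them to be accurate. For slow reads we have found the exponents but not the factors $L^{o(1)}$. Round-robin routing, non-preemptive priority and general read size distributions remain open.
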